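\documentclass[11pt,reqno,a4paper]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\rmE}{\mathrm{E}}
\newcommand{\rmL}{\mathrm{L}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\Lip}{\operatorname{Lip}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\makeatletter
\renewcommand{\paragraph}{\@startsection{paragraph}{4}{\z@}%
{1.5ex plus 0.5ex minus 0.2ex}{-1em}{\normalfont\normalsize\bfseries}}
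\makeatother

\title[Sharp Rates for Particle Gradients in Fokker--Planck Optimization]{Sharp Rates for Eulerian and Lagrangian Particle Gradients in Fokker--Planck Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The gradient of a terminal objective with respect to the drift of a Fokker--Planck equation can be computed from $N$ particles with time step $\tau$, using either a backward Kolmogorov adjoint or a pathwise adjoint. In dimension $d\ge3$, Hellmuth, Li and Yang bounded the mean error of both methods against a $C^1_c$ test field by $\mathcal O(N^{-1/d}+\tau^{1/2})$, and asked whether the dependence on $d$ is intrinsic. We answer this question. Let the drift be $C^1_b$, and let the first variation of the objective have a continuous gradient of polynomial growth that is $W_1$-Lipschitz in the measure. If the Lipschitz constant is uniform in space and the initial law has two moments, both errors are $\mathcal O(N^{-1/2}+\tau)$ in every dimension. If the constant may grow like $|x|^m$ with $m>0$, and the initial law has $q\ge2$ moments ($q>2$ for $d\le2$), we determine the exact worst-case rate. For $d\ge3$, the sampling error has the Monte Carlo order precisely when $q>2+m(1-2/d)$. It has order $N^{-1/2}(\log N)^{1/d}$ at this threshold and $N^{-(q-1+m/d)/(q+m)}$ below it. The time discretization has order one in all of these cases.
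\end{abstract}

\maketitle

\begin{quote}
\noindent{\small{\bf Keywords:} Fokker--Planck equation, adjoint methods, particle approximation, functionals of empirical measures, weak error, sharp convergence rates}
\end{quote}

\section{Introduction}

Many problems in control and calibration ask for a drift $a$ that minimizes an objective $\J(\rho_T)$, where $\rho$ solves the Fokker--Planck equation
\[
\partial_t\rho_t+\nabla\cdot(a\rho_t)=\Delta\rho_t\qquad\text{on }(0,T]\times\R^d .
\]
Write $\psi_\nu=\frac{\delta\J}{\delta\rho}\big|_\nu$ for the first variation of $\J$ at $\nu$. For a function $\psi$, let $\mu^\psi$ solve the backward Kolmogorov equation
\begin{equation}\label{eq:adjoint}
\partial_t\mu_t+a\cdot\nabla\mu_t+\Delta\mu_t=0,\qquad \mu_T=\psi .
\end{equation}
The gradient of the objective with respect to $a$ is the vector-valued measure
\[
\G=\int_0^T\nabla\mu^\psi_t\,\rho_t\d t,\qquad \psi=\psi_{\rho_T}.
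\]

We study two particle approximations of $\G$. Fix a time step $\tau$ with $T/\tau\in\mathbb N$, and put $t_k=k\tau$ and $\kappa(t)=\tau\lfloor t/\tau\rfloor$. We also allow $\tau=0$, which stands for continuous time, $\kappa(t)=t$. Let $X_1^\tau,\dots,X_N^\tau$ be independent copies of the Euler--Maruyama process
\[
dX^\tau_t=a(X^\tau_{\kappa(t)})\d t+\sqrt2\,dW_t,\qquad X_0^\tau\sim\rho_0 .
\]
Denote the law of $X^\tau_t$ by $\rho_t^\tau$ and the empirical measure of the copies by $\rho^{N,\tau}_t$. We write $X=X^0$, so that $X_t$ has law $\rho_t$. The pathwise adjoint with datum $\psi$ starts from $Y_T=\nabla\psi(X^\tau_T)$ and solves
\begin{equation}\label{eq:pathwise}
dY_t=-\nabla a(X_t)^\top Y_t\d t\quad(\tau=0),\qquad
Y_{t_k}=\big(I+\tau\nabla a(X^\tau_{t_k})\big)^\top Y_{t_{k+1}}\quad(\tau>0).
\end{equation}
With the empirical datum $\psi=\psi_{\rho_T^{N,\tau}}$ in \eqref{eq:adjoint} and \eqref{eq:pathwise}, the Eulerian and Lagrangian gradients are
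\[
\G^\rmE_{N,\tau}=\int_0^T\nabla\mu^\psi_{\kappa(t)}\,\rho^{N,\tau}_{\kappa(t)}\d t,\qquad
\G^\rmL_{N,\tau}=\frac1N\sum_{i=1}^N\int_0^TY_{i,\kappa(t)}\,\delta_{X^\tau_{i,\kappa(t)}}\d t .
\]

Hellmuth, Li and Yang \cite[Theorems 2--5]{HLY} proved, under hypotheses recalled in Remark~\ref{rem:compare}, that for $\bullet\in\{\rmE,\rmL\}$ and $\phi\in C^1_c(\R^d;\R^d)$,
\begin{equation}\label{eq:old}
\E\big|\langle\G-\G^\bullet_{N,\tau},\phi\rangle\big|\le C\big(\alpha(N)+\tau^{1/2}\big).
\end{equation}
Here $\alpha(N)$ is the Wasserstein sampling rate of \cite{FG}, namely $N^{-1/2}$ for $d=1$, $N^{-1/2}\log(1+N)$ for $d=2$, and $N^{-1/d}$ for $d\ge3$. Their experiments suggest faster convergence in both parameters, and they leave the following question open.

\medskip
\begin{center}
\emph{Does the sampling rate of the gradient really depend on the dimension?}
\end{center}
\medskip

The answer is governed by two numbers. The first is the number $q$ of moments of $\rho_0$. The second is the exponent $m$ in the stability condition
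\[
|\nabla\psi_\nu(x)-\nabla\psi_{\nu'}(x)|\le L(1+|x|)^m\,W_1(\nu,\nu').
\]
The Lagrangian hypothesis of \cite{HLY} has $m=0$, whereas the Eulerian one allows a polynomial weight of any degree. Put
\[
q_*=2+m\Big(1-\frac2d\Big),\qquad \beta=\frac{q-1+m/d}{q+m},
\]
and, for $N\ge3$,
\begin{equation}\label{eq:rate}
r(N)=\begin{cases}
N^{-1/2},& d\le2,\ \text{ or }\ m=0,\ \text{ or }\ q>q_*,\\
N^{-1/2}(\log N)^{1/d},& d\ge3,\ m>0,\ q=q_*,\\
N^{-\beta},& d\ge3,\ m>0,\ q<q_*.
\end{cases}
\end{equation}
We assume that $a\in C^1_b$, that $\nabla\psi_\nu$ is continuous with polynomial growth, and that $q\ge2$, with $q>2$ if $d\le2$ and $m>0$. We prove three results.

\begin{itemize}
\item \textbf{Eulerian discretization.} In Section~\ref{sec:E} we show that
\[
\E\big|\langle\G-\G^\rmE_{N,\tau},\phi\rangle\big|\le C\big(r(N)+\tau\big).
\]
For $d\ge3$ one has $\beta>1/d$. Hence $r(N)=o(\alpha(N))$ for every $d\ge2$ and all admissible $m,q$. The order in time is doubled, and less spatial regularity is needed than for \eqref{eq:old}.

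\item \textbf{Lagrangian discretization.} In Section~\ref{sec:L} we prove the same bound for $\G^\rmL_{N,\tau}$. In the case $m=0$ considered in \cite{HLY}, it reads
\[
\E\big|\langle\G-\G^\rmL_{N,\tau},\phi\rangle\big|\le C\big(N^{-1/2}+\tau\big)\qquad\text{for every }d.
\]
No second derivative of $a$ or of $\psi_\nu$, and no second variation of $\J$, is assumed.

\item \textbf{Sharpness.} In Section~\ref{sec:sharp} we show that $r(N)+\tau$ is the worst-case order of both methods over our class of data, in every regime of \eqref{eq:rate}. We also show that for $d\ge3$ no exponent larger than $1/d$ is valid for all the polynomial weights permitted in \cite{HLY}.
\end{itemize}

Thus the dimension dependence of the Lagrangian rate in \eqref{eq:old} is an artifact. Under the Eulerian hypothesis a loss can really occur, but only when $\rho_0$ has too few moments for the weight.

\paragraph{Relation to existing work.}
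The setting and the two approximations are those of \cite{HLY}, which is the closest earlier work. Dimension-free rates for \emph{smooth} functionals of an empirical measure are well known; see \cite[Lemma 5.10]{DLR}, \cite{CST} and \cite{JT}. Applied to the gradient, these results require derivatives of $\nu\mapsto\psi_\nu$. Here this map is only Lipschitz, and Lipschitz dependence on the measure does not by itself give a dimension-free rate; see \cite[Example 2.10]{AL}. We use in addition that $\psi_\nu$ is a first variation. Our bias estimate for $\J$ inserts the samples one at a time, as Jourdain and Tse do in \cite{JT}; see \cite{FJ} for samples that are not identically distributed. We transfer it from $\J$ to $\psi_\nu$ by the difference-quotient argument behind Landau's interpolation inequality. The rate \eqref{eq:rate} comes from using this estimate on fine scales and the dyadic decomposition of \cite{DSS,FG} on coarse scales. The reuse of the samples in the adjoint is handled by a leave-one-out argument of the kind used for algorithmic stability \cite{BE}.

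For the time step we follow the weak error method of Talay and Tubaro \cite{TT}. Gobet and Munos \cite{GM} obtained first-order errors for sensitivities of linear objectives when the coefficients are smooth. Weak rates for the law of the scheme with irregular drift are studied in \cite{BJ,Hol}. We also use the likelihood-ratio weight of \cite{FLLLT}, and an integration by parts along a linear shift of the path, as in \cite{Wang}. The versions that we need are proved below.

\section{Continuum Gradient and Sampling Error}\label{sec:cont}

This section measures the effect of replacing $\rho_T$ by an empirical measure in the terminal condition of the adjoint. This error is common to the two formulations, and it determines $r(N)$.

Let $w(x)=1+|x|$. For $j\ge0$ we write
\[
\|f\|_j=\sup_x\frac{|f(x)|}{w(x)^j},\qquad [\psi]_j=\|\nabla\psi\|_j,\qquad M_j(\nu)=\int w^j\d|\nu| .
\]
Let $\CC$ be the space of $\psi\in C^1(\R^d)$ with $[\psi]_j<\infty$ for some $j$, and let $\mathcal P_q$ be the set of probability measures with $M_q(\nu)<\infty$.

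\begin{assumption}\label{ass}
The following hold for some $n\ge m\ge0$, $q\ge2$ and $L\ge1$, where $q>2$ if $d\le2$ and $m>0$.
\begin{enumerate}
\item[(H1)] $a\in C^1(\R^d;\R^d)$ and $\|a\|_\infty+\|\nabla a\|_\infty\le L$.
\item[(H2)] $\rho_0\in\mathcal P_q$ and $M_q(\rho_0)\le L$.
\item[(H3)] For all $\nu,\nu'\in\mathcal P_q$ we have $\psi_\nu\in C^1(\R^d)$ and
\[
[\psi_{\delta_0}]_n\le L,\qquad [\psi_\nu-\psi_{\nu'}]_m\le L\,W_1(\nu,\nu').
\]
The family $(\psi_\nu)$ is the first variation of $\J$, in the sense that for compactly supported $\nu,\nu'$,
\begin{equation}\label{eq:variation}
\J(\nu')-\J(\nu)=\int_0^1\!\!\int\psi_{(1-s)\nu+s\nu'}\d(\nu'-\nu)\d s .
\end{equation}
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:compare}
In \cite{HLY} one has $a\in C_b^{1,\theta}$, with $q=2$ for $d\ge3$ and $q>2$ for $d\le2$. For a polynomial $\mathfrak p>0$, let $C^{k,\theta}_{\mathfrak p}$ consist of the functions whose derivatives of order at most $k$, divided by $\mathfrak p$, are bounded and $\theta$-H\"older. The Eulerian hypothesis \textup{(A3$^\rmE$)} of \cite{HLY} states that $\nu\mapsto\psi_\nu$ is $W_1$-Lipschitz with values in $C^{2,\theta}_{\mathfrak p}$. It gives \textup{(H3)} with $m=n=\deg\mathfrak p$.

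The Lagrangian hypothesis \textup{(A3$^\rmL$)} states that $\nabla\psi_\nu\in L^2_\nu$ for all $\nu\in\mathcal P_q$, and that the Lipschitz bound in \textup{(H3)} holds with $m=0$. We read the gradient there as a continuous one. Then \textup{(H3)} holds with $n=q/2$. Indeed, $\nabla\psi_{\delta_0}\in L^2_\nu$ for every $\nu\in\mathcal P_q$. If $|\nabla\psi_{\delta_0}(x_k)|^2\ge2^kw(x_k)^q$ along some sequence, this would fail for $\nu\propto\sum_k2^{-k}w(x_k)^{-q}\delta_{x_k}$.

For $\tau>0$, \cite{HLY} further assumes $\psi_\nu\in C^{3,\theta}_{\mathfrak p}$ in the Eulerian case (hypothesis \textup{(A4)}), and that $\nabla a$ and $\nabla\psi_\nu$ are Lipschitz in the Lagrangian case. We need none of these conditions.
\end{remark}

From now on $\phi\in C^1_c(\R^d;\R^d)$ is fixed and $N\ge3$. Constants $c,C>0$ may depend on $d,T,q,m,n,L,\phi$, and on the weight index $j$ when one appears. They never depend on $N$ or $\tau$. The random variable $A=1+\sup_{t\le T}|W_t|$ has moments of all orders. Since $a$ is bounded,
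\begin{equation}\label{eq:local}
M_q(\rho^\tau_T)\le C,\qquad\text{and}\qquad w(X_T^\tau)\le CA\ \text{ on the event that $X^\tau$ visits }\supp\phi .
\end{equation}
For $\psi\in\CC$ and $\nu\in\mathcal P_q$, define
\[
\lambda(\psi)=\int_0^T\E\big[\phi(X_t)\cdot\nabla\mu^\psi_t(X_t)\big]\d t,\qquad H(\nu)=\lambda(\psi_\nu).
\]
Then $\langle\G,\phi\rangle=H(\rho_T)$. Proposition~\ref{prop:reg} in the appendix gives $|\lambda(\psi)|\le C[\psi]_j$, so that
\begin{equation}\label{eq:HLip}
|H(\nu)-H(\nu')|\le C\,W_1(\nu,\nu').
\end{equation}

\begin{theorem}\label{thm:sampling}
Let Assumption~\ref{ass} hold. Let $Z_1,\dots,Z_N$ be independent with law $\nu\in\mathcal P_q$, and let $\nu^N$ be their empirical measure. Then
\[
\E|H(\nu^N)-H(\nu)|\le C\,r(N),
\]
where $C$ depends on $\nu$ only through an upper bound for $M_q(\nu)$.
\end{theorem}

\paragraph{Discussion.}
The bound \eqref{eq:HLip} alone cannot give this result, as the functional $W_1(\cdot,\nu)$ shows. The extra information is that $H$ is a directional derivative of $\J$. When $m=0$, the bias of $\J(\nu^N)$ is $\mathcal O(1/N)$. A difference quotient of $\J$ with increment $\eps$ therefore has bias $\mathcal O(1/(N\eps))$, and it differs from $H$ by $\mathcal O(\eps)$. The choice $\eps=N^{-1/2}$ gives the Monte Carlo rate. When $m>0$, this argument becomes expensive far from the origin. There we apply it only inside cells of a suitable size, and use \eqref{eq:HLip} for the transport between cells.

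We first identify the direction of differentiation.

\begin{lemma}\label{lem:sigma}
There is a signed measure $\sigma$ with $\sigma(\R^d)=0$ and $M_j(\sigma)\le C$ for each $j$, such that $\lambda(\psi)=\int\psi\d\sigma$ for all $\psi\in\CC$.
\end{lemma}

\begin{proof}
Let $S=2^{-1/2}\int_0^T\phi(X_t)\cdot dW_t$ and $\sigma(B)=\E[S\,\mathbf 1_B(X_T)]$. The variable $S$ is centered and square integrable, and it vanishes almost surely on the event that $X$ avoids $\supp\phi$. By \eqref{eq:local}, $M_j(\sigma)\le C\,\E[|S|A^j]\le C$. It\^o's formula and Proposition~\ref{prop:reg} give
\[
\psi(X_T)=\mu^\psi_0(X_0)+\sqrt2\int_0^T\nabla\mu^\psi_t(X_t)\cdot dW_t .
\]
Multiply by $S$ and apply It\^o's isometry conditionally on $X_0$. Taking expectations gives $\E[S\psi(X_T)]=\lambda(\psi)$.
\end{proof}

\begin{proposition}[Fine-scale estimate]\label{prop:fine}
Let Assumption~\ref{ass} hold. Let $Z_1,\dots,Z_N$ be independent with compactly supported laws $\pi_1,\dots,\pi_N$, and let $\nu^N$ be their empirical measure. Put
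\[
\pi=\frac1N\sum_i\pi_i,\quad \omega_i=\max_{\supp\pi_i}w^m,\quad v_i=\iint|x-y|^2\,\pi_i(dx)\pi_i(dy),\quad V=\frac1{N^2}\sum_i\omega_iv_i .
\]
Then $\E|H(\nu^N)-H(\pi)|\le C\big(M_1(\pi)V^{1/2}+V\big)$.
\end{proposition}

\begin{proof}
We may assume $V>0$. The truncations $\sigma_R=\mathbf 1_{\{|x|\le R\}}\sigma-\sigma(\{|x|\le R\})\delta_0$ have mass zero, and $M_j(\sigma_R)\le2M_j(\sigma)$. The functionals $\nu\mapsto\int\psi_\nu\d\sigma_R$ converge pointwise to $H$, and they are $W_1$-Lipschitz with constant $2LM_{m+1}(\sigma)$. By Fatou's lemma, we may therefore assume that $\sigma$ has compact support. After dividing $\sigma$ by a constant and adding the same multiple of $\delta_0$ to its two Jordan parts, we may also assume that $\sigma=\sigma^1-\sigma^0$, where $\sigma^0,\sigma^1$ are compactly supported probability measures with $M_1(\sigma^e)\le C$.

For $\eps\in(0,1]$ and $e\in\{0,1\}$, put $\J_e(\nu)=\J((1-\eps)\nu+\eps\sigma^e)$. For compactly supported $\nu$, formulas \eqref{eq:variation} and \eqref{eq:HLip} give
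\begin{equation}\label{eq:quotient}
\frac{\J_1(\nu)-\J_0(\nu)}{\eps}=\int_0^1H\big((1-\eps)\nu+\eps(1-s)\sigma^0+\eps s\sigma^1\big)\d s=H(\nu)+\mathcal O\big(\eps M_1(\nu)\big).
\end{equation}

Next we bound the bias of $\J_e(\nu^N)$. Let
\[
\gamma_i=\frac{1-\eps}N\Big(\sum_{l\le i}\delta_{Z_l}+\sum_{l>i}\pi_l\Big)+\eps\sigma^e,\qquad D_i=\int|Z_i-y|\,\pi_i(dy).
\]
Then $\gamma_i-\gamma_{i-1}=(1-\eps)(\delta_{Z_i}-\pi_i)/N$, and $W_1(\gamma_{i-1},(1-s)\gamma_{i-1}+s\gamma_i)\le sD_i/N$. Moreover, $w^m\le\omega_i$ on the convex hull of $\supp\pi_i$. Hence (H3) yields
\[
\Big|\J(\gamma_i)-\J(\gamma_{i-1})-\frac{1-\eps}{N}\int\psi_{\gamma_{i-1}}\d(\delta_{Z_i}-\pi_i)\Big|\le\frac{L\omega_iD_i^2}{2N^2}.
\]
The integral has mean zero, because $\gamma_{i-1}$ is independent of $Z_i$. Also $\E D_i^2\le v_i$. Summing over $i$, we obtain $|\E\J_e(\nu^N)-\J_e(\pi)|\le LV/2$.

Apply \eqref{eq:quotient} to $\nu^N$ and to $\pi$. Since $\E M_1(\nu^N)=M_1(\pi)$,
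\[
|\E H(\nu^N)-H(\pi)|\le C\eps M_1(\pi)+LV/\eps .
\]
We choose $\eps=\min\{1,V^{1/2}\}$. Finally, the Efron--Stein inequality \cite[Theorem 3.1]{BLM} bounds the variance of a function of independent variables by half the sum of the mean squared changes caused by resampling one variable. With \eqref{eq:HLip}, it gives $\Var H(\nu^N)\le CN^{-2}\sum_iv_i\le CV$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
\emph{Step 1: conditioning on cells.} Partition $\R^d$ into countably many bounded Borel cells and, possibly, singletons. Let $Q(x)$ be the element containing $x$. Given $Q(Z_1),\dots,Q(Z_N)$, the $Z_i$ are independent with laws $\pi_i=\nu(\,\cdot\mid Q(Z_i))$, where $\pi_i=\delta_{Z_i}$ for a singleton. Apply Proposition~\ref{prop:fine} conditionally, so that $\pi$ and $V$ are now random. Jensen's inequality gives $\E M_1(\pi)^2\le M_2(\nu)$. With \eqref{eq:HLip} we obtain
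\begin{equation}\label{eq:twoscale}
\E|H(\nu^N)-H(\nu)|\le C\big(\E W_1(\pi,\nu)+(\E V)^{1/2}+\E V\big).
\end{equation}

If $m=0$, take the cell $\{|x|\le R\}$ and singletons outside it. Then $\E V\le2M_2(\nu)/N$. As $R\to\infty$ with $N$ fixed, $W_1(\pi,\nu)$ tends to zero almost surely and stays bounded in $L^2$, so its mean tends to zero. This proves the theorem for $m=0$. From now on let $m>0$.

\emph{Step 2: dyadic cells.} Let $S_0=(-1,1]^d$, and $S_k=(-2^k,2^k]^d\setminus(-2^{k-1},2^{k-1}]^d$ for $k\ge1$. Write
\[
p_k=\nu(S_k)=2^{-kq}b_k,\qquad\text{so that}\qquad\sum_kb_k\le C .
\]
Let $\mathcal Q_{k,l}$ consist of the intersections of $S_k$ with the $2^{ld}$ congruent dyadic subcubes of $(-2^k,2^k]^d$. Its cells have diameter at most $C2^{k-l}$. Given depths $l_k\in\{0,1,\dots,\infty\}$, we partition $S_k$ by $\mathcal Q_{k,l_k}$, using singletons when $l_k=\infty$. We claim that
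\begin{align}
\E V&\le\frac CN\sum_{k:\,l_k<\infty}2^{k(m+2)-2l_k}\,p_k,\label{eq:V}\\
\E W_1(\pi,\nu)&\le C\sum_{k\ge0}\sum_{l=0}^{l_k}2^{k-l}\min\Big\{p_k,\Big(\frac{2^{ld}p_k}N\Big)^{1/2}\Big\}.\label{eq:coarse}
\end{align}
The first bound follows from the definition of $V$. For the second, discard the $\nu$-null cells of all the $\mathcal Q_{k,l}$ with $l<\infty$; almost surely they contain no sample. Let $f$ be $1$-Lipschitz with $f(0)=0$. Let $f_{k,l}$ equal the $\nu$-average of $f$ on each cell of $\mathcal Q_{k,l}$, and let $f_{k,\infty}=f$. Then
\[
\int_{S_k}f\d(\pi-\nu)=\int_{S_k}f_{k,l_k}\d(\nu^N-\nu).
\]
We have $|f_{k,0}|\le C2^k$ and $|f_{k,l}-f_{k,l-1}|\le C2^{k-l}$, and $f_{k,l}\to f$ uniformly as $l\to\infty$. Telescoping and taking the supremum over $f$ gives
\[
W_1(\pi,\nu)\le C\sum_k\sum_{l=0}^{l_k}2^{k-l}\sum_{Q\in\mathcal Q_{k,l}}|\nu^N(Q)-\nu(Q)| .
\]
The innermost sum has mean at most $2p_k$. By the Cauchy--Schwarz inequality, its mean is also at most $(2^{ld}p_k/N)^{1/2}$. This proves \eqref{eq:coarse}.

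\emph{Step 3: the case $d\le2$.} Take $l_k=\lceil km/2\rceil$. Then $\E V\le C/N$. Since $q>2$,
\[
\E W_1(\pi,\nu)\le CN^{-1/2}\sum_k(1+l_k)2^{k(1-q/2)}\le CN^{-1/2}.
\]

\emph{Step 4: the case $d\ge3$.} Put
\begin{equation}\label{eq:k0}
k_0=\Big\lfloor\frac{\log_2N}{m+q}\Big\rfloor,\qquad\text{and note that}\qquad\frac12-\beta=\frac{q_*-q}{2(m+q)} .
\end{equation}
Let $\Theta=\log N$ if $q=q_*$, and $\Theta=1$ otherwise. For $k\le k_0$, let $l_k$ be the least integer $l\ge0$ with $2^{ld}\ge2^{km}/\Theta$. For $k>k_0$, let $l_k=\infty$.

For $k>k_0$, split the inner sum in \eqref{eq:coarse} at $2^{ld}=Np_k$. Both parts are geometric, and the sum is at most $C2^kp_k^{1-1/d}N^{-1/d}$. As $q(1-1/d)>1$, these shells contribute at most
\[
CN^{-1/d}\sum_{k>k_0}2^{k(1-q+q/d)}\le CN^{-\beta}.
\]
For $k\le k_0$, the inner sum is at most $C2^{k+l_k(d/2-1)}(p_k/N)^{1/2}$, and $2^{l_kd}\le C(1+2^{km}/\Theta)$. Therefore
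\begin{align*}
\E W_1(\pi,\nu)&\le CN^{-\beta}+\frac C{\sqrt N}\sum_{k\le k_0}\Big(2^{k(2-q)/2}+\Theta^{1/d-1/2}\,2^{k(q_*-q)/2}\Big)b_k^{1/2},\\
\E V&\le\frac{C\Theta^{2/d}}N\sum_{k\le k_0}2^{k(q_*-q)}b_k .
\end{align*}
If $q\ne q_*$, use $b_k\le C$ and $q_*>2$, and sum the geometric series. By \eqref{eq:k0}, both $\E W_1(\pi,\nu)$ and $(\E V)^{1/2}$ are at most $C\max\{N^{-1/2},N^{-\beta}\}=Cr(N)$.

If $q=q_*$, then $q>2$ and $\beta=1/2$. Also $\sum_{k\le k_0}b_k^{1/2}\le C(k_0+1)^{1/2}\le C\Theta^{1/2}$. Both quantities are then at most $CN^{-1/2}\Theta^{1/d}=Cr(N)$. In all cases, \eqref{eq:twoscale} completes the proof.
\end{proof}

\section{Eulerian Formulation}\label{sec:E}

We now pass from the terminal condition to the full gradient. As in \cite{HLY}, the adjoint equation \eqref{eq:adjoint} is solved exactly. For $\psi\in\CC$, the contribution of particle $i$ is
\[
\Lambda^\rmE_i(\psi)=\int_0^T\big(\phi\cdot\nabla\mu^\psi_{\kappa(t)}\big)(X^\tau_{i,\kappa(t)})\d t,\qquad\text{and}\qquad\langle\G^\rmE_{N,\tau},\phi\rangle=\frac1N\sum_i\Lambda_i^\rmE\big(\psi_{\rho^{N,\tau}_T}\big).
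\]

\subsection{Main Theorem}

\begin{theorem}\label{thm:E}
Under Assumption~\ref{ass}, for every $\phi\in C^1_c(\R^d;\R^d)$ there is a constant $C$ such that, for all $N\ge3$ and all time steps $\tau$, including $\tau=0$,
\[
\E\big|\langle\G-\G^\rmE_{N,\tau},\phi\rangle\big|\le C\big(r(N)+\tau\big).
\]
In particular, the error is $\mathcal O(N^{-1/2}+\tau)$ in every dimension if $q\ge m+2$.
\end{theorem}

The same particles determine the datum $\psi$ and the functionals that act on it. The next proposition handles this dependence in a form that also serves Section~\ref{sec:L}. We write $A_i$ for the copy of $A$ that belongs to particle $i$.

\begin{proposition}[Reduction to a fixed datum]\label{prop:reduce}
Let Assumption~\ref{ass} hold. Let $\Lambda_i$ be random linear functionals on $\CC$, each given by the same measurable function of the path $X_i^\tau$. Suppose that for all $\psi\in\CC$ and $j\ge0$,
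\begin{align}
|\Lambda_i(\psi)|&\le CA_i^j[\psi]_j,\label{eq:bounded}\\
|\E\Lambda_1(\psi)-\lambda(\psi)|&\le C\tau[\psi]_n.\label{eq:consistent}
\end{align}
Then
\[
\E\Big|\frac1N\sum_i\Lambda_i\big(\psi_{\rho_T^{N,\tau}}\big)-\langle\G,\phi\rangle\Big|\le C\big(r(N)+\tau\big).
\]
\end{proposition}

\begin{proof}
Put $Z_i=X^\tau_{i,T}$ and $\nu^N=\rho_T^{N,\tau}$. Let $\lambda_\tau$ be the deterministic functional $\psi\mapsto\E\Lambda_1(\psi)$, and let $\widetilde\Lambda_i=\Lambda_i-\lambda_\tau$. The error equals
\[
\frac1N\sum_i\widetilde\Lambda_i(\psi_{\nu^N})+(\lambda_\tau-\lambda)(\psi_{\nu^N})+\big(H(\nu^N)-H(\rho^\tau_T)\big)+\big(H(\rho_T^\tau)-H(\rho_T)\big).
\]
By (H3), $[\psi_\nu]_n\le LM_1(\nu)$. Hence the second term is $\mathcal O(\tau)$ in $L^1$ by \eqref{eq:consistent}. The third is $\mathcal O(r(N))$ in $L^1$ by Theorem~\ref{thm:sampling} and \eqref{eq:local}. The fourth is $\mathcal O(\tau)$ by \eqref{eq:HLip} and Proposition~\ref{prop:weak}.

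It remains to treat the first term. Let $\nu^{(i)}$ be obtained from $\nu^N$ by moving $Z_i$ to the origin. For $l\ne i$, let $\nu^{(il)}$ be obtained by moving both $Z_i$ and $Z_l$ there. Put $U_i=\widetilde\Lambda_i(\psi_{\nu^{(i)}})$ and $U_{il}=\widetilde\Lambda_i(\psi_{\nu^{(il)}})$. Since $\widetilde\Lambda_i$ also satisfies \eqref{eq:bounded},
\[
|\widetilde\Lambda_i(\psi_{\nu^N})-U_i|\le\frac{CA_i^m|Z_i|}N,\qquad|U_i-U_{il}|\le\frac{CA_i^m|Z_l|}N .
\]
By independence, $\E U_i^2+\E U_{il}^2\le C$. Both $U_i$ and $U_{il}$ are centered conditionally on all particles other than $i$, and $U_{li}$ does not depend on particle $i$. The same holds with $i$ and $l$ exchanged. Therefore
\[
|\E[U_iU_l]|=\big|\E[(U_i-U_{il})(U_l-U_{li})]\big|\le\frac C{N^2}\big(\E[A_1^m|Z_1|]\big)^2\le\frac C{N^2}.
\]
It follows that $\E|N^{-1}\sum_iU_i|^2\le C/N$. The first term is thus $\mathcal O(N^{-1/2})$ in $L^1$, and $N^{-1/2}\le r(N)$.
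\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:E}]
We apply Proposition~\ref{prop:reduce} to $\Lambda_i^\rmE$. Proposition~\ref{prop:reg} and the compact support of $\phi$ give \eqref{eq:bounded}. For $\tau=0$, condition \eqref{eq:consistent} holds by the definition of $\lambda$. For $\tau>0$, it is Proposition~\ref{prop:Etime} below.
\end{proof}

\subsection{Discrete-in-time setting}
Condition \eqref{eq:consistent} concerns only an expectation with a deterministic datum. The $\tau^{1/2}$ oscillation of individual paths therefore does not limit the order.

\begin{proposition}\label{prop:Etime}
Under \textup{(H1)} and \textup{(H2)}, for $\tau>0$ and $\psi\in\CC$ we have $|\E\Lambda_1^\rmE(\psi)-\lambda(\psi)|\le C\tau[\psi]_n$.
\end{proposition}

\begin{proof}
Assume $[\psi]_n\le1$. Write $\mu=\mu^\psi$ and $g(t)=\int\phi\cdot\nabla\mu_t\d\rho_t$, so that $\lambda(\psi)=\int_0^Tg\d t$.

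\emph{Euler--Maruyama error.} By Proposition~\ref{prop:reg}, $\Lip(\phi\cdot\nabla\mu_t)\le C(T-t)^{-1/2}$. Proposition~\ref{prop:weak} then gives
\[
\Big|\E\Lambda_1^\rmE(\psi)-\int_0^Tg(\kappa(t))\d t\Big|\le C\tau\sum_{t_k<T}(T-t_k)^{-1/2}\,W_1(\rho^\tau_{t_k},\rho_{t_k})\le C\tau .
\]

\emph{Quadrature error.} Let $Y$ be the continuous-time pathwise adjoint with datum $\psi$. For $0<s<t<T$, identity \eqref{eq:condexp} yields
\[
g(t)-g(s)=\E\big[\phi(X_s)\cdot(Y_t-Y_s)\big]+\E\big[\nabla\mu_t(X_t)\cdot(\phi(X_t)-\phi(X_s))\big].
\]
Since $|Y_t-Y_s|\le C(t-s)w(X_T)^n$, the first term is $\mathcal O(t-s)$ by \eqref{eq:local}.

For the second term, choose $\zeta\in C_c^\infty(\R^d;[0,1])$ equal to one within distance one of $\supp\phi$. Split $\nabla\mu_t=\zeta\nabla\mu_t+(1-\zeta)\nabla\mu_t$. The second part contributes only when $X_s\in\supp\phi$ and $|X_t-X_s|\ge1$. Its contribution is therefore at most $C\,\E|X_t-X_s|^{n+2}\le C(t-s)$. To the first part we apply Lemma~\ref{lem:ibp}(b) for the process $X$, with $b=\phi$, $v=\zeta\nabla\mu_t$ and $j=0$. Altogether,
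\[
|g(t)-g(s)|\le C(t-s)\big(s^{-1/2}+(T-t)^{-1/2}\big).
\]
For $t\ge\tau$ we use this bound with $s=\kappa(t)\ge t/2$. For $t<\tau$ we use $|g|\le C$. Integration gives $\int_0^T|g(t)-g(\kappa(t))|\d t\le C\tau$.
\end{proof}

\section{Lagrangian Formulation}\label{sec:L}

For $\psi\in\CC$, let $Y_i$ solve \eqref{eq:pathwise} along $X_i^\tau$ with datum $\psi$. The contribution of particle $i$ is now
\[
\Lambda_i^\rmL(\psi)=\int_0^T\phi(X^\tau_{i,\kappa(t)})\cdot Y_{i,\kappa(t)}\d t,\qquad\text{and}\qquad\langle\G^\rmL_{N,\tau},\phi\rangle=\frac1N\sum_i\Lambda_i^\rmL\big(\psi_{\rho^{N,\tau}_T}\big).
\]

\subsection{Main Theorem}

\begin{theorem}\label{thm:L}
Under Assumption~\ref{ass}, for every $\phi\in C^1_c(\R^d;\R^d)$ there is a constant $C$ such that, for all $N\ge3$ and all time steps $\tau$, including $\tau=0$,
\[
\E\big|\langle\G-\G^\rmL_{N,\tau},\phi\rangle\big|\le C\big(r(N)+\tau\big).
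\]
In particular, if $m=0$ and $q=2$, the error is $\mathcal O(N^{-1/2}+\tau)$ in every dimension.
\end{theorem}

\begin{proof}
We apply Proposition~\ref{prop:reduce} to $\Lambda_i^\rmL$. From \eqref{eq:pathwise}, $|Y_{i,\kappa(t)}|\le e^{LT}[\psi]_j\,w(X^\tau_{i,T})^j$. Moreover, $\Lambda_i^\rmL(\psi)$ vanishes unless $X_i^\tau$ visits $\supp\phi$. Hence \eqref{eq:local} gives \eqref{eq:bounded}. For $\tau=0$, identity \eqref{eq:condexp} gives $\E\Lambda^\rmL_1(\psi)=\lambda(\psi)$. For $\tau>0$, condition \eqref{eq:consistent} follows from Proposition~\ref{prop:Etime} and Proposition~\ref{prop:Ltime} below.
\end{proof}

\subsection{Discrete-in-time setting}
A pathwise comparison of the discrete and continuous adjoints would involve the modulus of continuity of $\nabla a$. We avoid it by conditioning first and then moving the derivative onto the law of the particle.

\begin{proposition}\label{prop:Ltime}
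Under \textup{(H1)} and \textup{(H2)}, for $\tau>0$ and $\psi\in\CC$ we have $|\E\Lambda_1^\rmL(\psi)-\E\Lambda_1^\rmE(\psi)|\le C\tau[\psi]_n$.
\end{proposition}

\begin{proof}
Assume $[\psi]_n\le1$. Let $\mu_k^\tau(x)=\E^x\psi(X^\tau_{T-t_k})$, where $\E^x$ refers to the initial point $x$. One step of the scheme has Jacobian $I+\tau\nabla a$. The chain rule and the Markov property therefore give
\[
\mu_k^\tau\in C^1,\qquad[\mu^\tau_k]_n\le C,\qquad\E\big[Y_{t_k}\mid X^\tau_{t_k}\big]=\nabla\mu_k^\tau(X^\tau_{t_k}).
\]
With $e_k=\mu^\tau_k-\mu^\psi_{t_k}$, it follows that
\[
\E\Lambda_1^\rmL(\psi)-\E\Lambda_1^\rmE(\psi)=\tau\sum_{t_k<T}\E\big[(\phi\cdot\nabla e_k)(X^\tau_{t_k})\big].
\]
The term $k=0$ contributes $\mathcal O(\tau)$. For $k\ge1$, write $\phi\cdot\nabla e_k=\nabla\cdot(e_k\phi)-e_k\nabla\cdot\phi$. Proposition~\ref{prop:weak} gives $|e_k|\le C\tau$ on $\supp\phi$. By Lemma~\ref{lem:ibp}(a) with $j=0$, the $k$-th expectation is $\mathcal O(\tau t_k^{-1/2})$. Finally, $\tau\sum_{0<t_k<T}t_k^{-1/2}\le2\sqrt T$.
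\end{proof}

\section{Extremal Examples}\label{sec:sharp}

We now construct data that attain the rates of Theorems~\ref{thm:E} and~\ref{thm:L}.

\subsection{Test Problem}
Let $T=1$, $a=0$ and $\phi=(\chi,0,\dots,0)$, where $\chi\in C_c^\infty(\R^d;[0,1])$ is radial and nonincreasing, with $\chi(0)=1$. Then $X^\tau=X$. On the coordinate function $x_1$ the two formulations agree:
\[
\Lambda_i^\rmE(x_1)=\Lambda_i^\rmL(x_1)=O_i,\qquad O_i=\int_0^1\chi(X_{i,\kappa(t)})\d t\in[0,1].
\]

\begin{theorem}\label{thm:sharp}
For this test problem the following statements hold.
\begin{enumerate}[(a)]
\item Let $d,q,m,n$ be as in Assumption~\ref{ass}. There are $L,c,N_0,\tau_0>0$ such that, for $N\ge N_0$, $\tau\le\tau_0$ and $\bullet\in\{\rmE,\rmL\}$,
\[
\sup_{\rho_0,\J}\ \E\big|\langle\G-\G^\bullet_{N,\tau},\phi\rangle\big|\ge c\big(r(N)+\tau\big).
\]
The supremum is over all data satisfying \textup{(H2)} and \textup{(H3)}.
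\item Let $d\ge3$, $q\ge2$ and $\eps>0$. There are a fixed $\rho_0\in\mathcal P_q$ and a fixed $\J$, satisfying \textup{(A3$^\rmE$)} and \textup{(A4)} of Remark~\ref{rem:compare} for some polynomial $\mathfrak p$, such that
\[
\limsup_{N\to\infty}N^{1/d+\eps}\,\E\big|\langle\G-\G^\rmE_{N,0},\phi\rangle\big|=\infty .
\]
\end{enumerate}
\end{theorem}

We use two elementary facts about a bounded, centered, nonzero random variable $S$. For every $b\in\R$,
\begin{equation}\label{eq:elementary}
\E|S+b|\ge\max\big\{|b|,\tfrac12\E|S|\big\},\qquad\E|S|\ge\frac{(\E S^2)^{3/2}}{(\E S^4)^{1/2}} .
\end{equation}
The first follows from Jensen's inequality and the triangle inequality. The second is H\"older's inequality.

\subsection{Objectives with a large sampling error}
The objective below measures the sampling error on a grid far from the origin, where the weight $w^m$ permits a large Lipschitz constant. It then converts this error into a tilt of the terminal datum near $\supp\phi$.

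Let $d\ge3$, $m>0$ and $2\le q\le q_*$, and let $k_0$ be as in \eqref{eq:k0}. Put $R_k=2^k$ and $B_k=[R_k,2R_k]^d$. Define
\[
\mathcal K=\{k_0\}\ \text{ if }q<q_*,\qquad\mathcal K=\mathbb Z\cap[k_0/2,k_0]\ \text{ if }q=q_*,\qquad\Theta=|\mathcal K| .
\]

\begin{proposition}\label{prop:lower}
Fix $c_0>0$. Let $N$ be large, and suppose that $M_2(\rho_0)\le1/c_0$ and
\begin{equation}\label{eq:dominate}
\rho_0\ge c_0\Big(\delta_0+\frac1\Theta\sum_{k\in\mathcal K}R_k^{-q}\Unif(B_k)\Big).
\end{equation}
Then there is an objective $\J_N$ that satisfies \textup{(H3)} with constant $C$, and for which
\[
\E\big|\langle\G-\G^\bullet_{N,\tau},\phi\rangle\big|\ge c\,r(N)\qquad\text{for all $\tau$ and }\bullet\in\{\rmE,\rmL\}.
\]
The constants and the threshold for $N$ depend only on $d,q,m,\chi,c_0$.
\end{proposition}

\begin{proof}
\emph{Step 1: the grid.} For large $N$ we have $k\ge1$ and $R_k^m\ge\Theta$ for all $k\in\mathcal K$. Divide each $B_k$, $k\in\mathcal K$, into
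\[
K_k=\big\lceil(R_k^m/\Theta)^{1/d}\big\rceil^d\asymp R_k^m/\Theta
\]
congruent cubes $Q$ of side $\ell_k=R_kK_k^{-1/d}$. Fix a nonzero $f\in C_c^\infty((0,1)^d)$ with $|\nabla f|\le1$. For $Q=x_Q+[0,\ell_k]^d\subset B_k$, put
\[
f_Q(x)=\ell_kf\Big(\frac{x-x_Q}{\ell_k}\Big),\qquad s_Q=\ell_k\big(R_k^{q+m}N\big)^{-1/2},\qquad\eta=\sum_Qs_Q .
\]
The cubes in $B_k$ contribute $K_ks_Q\asymp\Theta^{1/d-1}R_k^{(q_*-q)/2}N^{-1/2}$ to $\eta$. By \eqref{eq:k0}, in both regimes,
\begin{equation}\label{eq:eta}
\eta\asymp r(N),\qquad N\eta^2\to\infty,\qquad\eta/s_Q\asymp\Theta K_k\asymp R_k^m\quad\text{for }Q\subset B_k .
\end{equation}

\emph{Step 2: the objective.} Let $h(y)=\sqrt{1+y^2}-1$, and define
\[
y_Q(\nu)=\frac1{s_Q}\int f_Q\d(\nu-\rho_T),\quad u(\nu)=\frac1\eta\int x_1\d(\nu-\rho_T),\quad v(\nu)=\frac1\eta\sum_Qs_Q\,h(y_Q(\nu)).
\]
Here $\rho_T$ is the fixed terminal law for $a=0$. Set $\J_N=\eta^2\arctan(u)\arctan(v)$. Its first variation is
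\[
\psi_\nu=\xi_0(\nu)\,x_1+\sum_Q\xi_Q(\nu)f_Q,\qquad\xi_0=\eta\,\frac{\arctan v}{1+u^2},\qquad\xi_Q=\eta\,\frac{\arctan u}{1+v^2}\,h'(y_Q).
\]
The $f_Q$ have disjoint supports, so every sum $\sum_Q\pm f_Q$ is $1$-Lipschitz. Therefore
\[
\sum_Qs_Q|y_Q(\nu)-y_Q(\nu')|\le W_1(\nu,\nu').
\]
Since $|h'|,|h''|\le1$, the functionals $u$ and $v$ are $\eta^{-1}$-Lipschitz for $W_1$, and $h'(y_Q)$ is $s_Q^{-1}$-Lipschitz. With \eqref{eq:eta} we obtain, for $Q\subset B_k$,
\begin{equation}\label{eq:coeff}
|\xi_0|,|\xi_Q|\le2\eta,\qquad\Lip(\xi_0)\le C,\qquad\Lip(\xi_Q)\le C(1+\eta/s_Q)\le CR_k^m .
\end{equation}
As $w\ge R_k$ on $B_k$, hypothesis (H3) follows. At $\nu=\rho_T$ we have $u=v=0$. Hence $\psi_{\rho_T}=0$ and $\G=0$.

\emph{Step 3: every cube fluctuates.} Let $Z_i=X_{i,T}$, and let $\nu^N$ be their empirical measure. For $x\in B_k$, the set $x-B_k$ contains a unit cube with a corner at the origin, so its Gaussian mass is at least $c$. By \eqref{eq:dominate}, for $Q\subset B_k$ we therefore have
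\[
\rho_T\ge\vartheta\Unif(Q),\qquad\vartheta=cR_k^{-q-m}.
\]
Since $k\le k_0$, we also have $N\vartheta\ge c$.

Realize $Z_i$ as $Z_i'$ if $I_i=1$ and as $Z_i''$ otherwise. Here $I_i$ is Bernoulli with parameter $\vartheta$, $Z_i'\sim\Unif(Q)$, $Z_i''$ has the normalized residual law, and all these variables are independent. Then $Ns_Q\,y_Q(\nu^N)=S+S'$, where
\[
S=\sum_iI_i\big(f_Q(Z_i')-\E f_Q(Z_i')\big)
\]
and $S'$ depends only on $(I_i,Z_i'')_i$. Conditionally on these variables, $S$ is centered. Moreover, $\E S^2\asymp N\vartheta\ell_k^2$ and $\E S^4\le C(N\vartheta)^2\ell_k^4$. By \eqref{eq:elementary},
\[
\E|S+S'|\ge\tfrac12\E|S|\ge c\,\ell_k(N\vartheta)^{1/2}\ge cNs_Q .
\]
Thus $\E|y_Q(\nu^N)|\ge c$. The function $h$ is even, convex and increasing on $[0,\infty)$, so Jensen's inequality gives $\E v(\nu^N)\ge c$.

\emph{Step 4: the error.} By linearity,
\[
\langle\G^\bullet_{N,\tau},\phi\rangle=\xi_0(\nu^N)\,\frac1N\sum_iO_i+\frac1N\sum_i\Lambda_i^\bullet\Big(\sum_Q\xi_Q(\nu^N)f_Q\Big).
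\]
By \eqref{eq:coeff}, $[\sum_Q\xi_Qf_Q]_1\le2\eta/\min_{k\in\mathcal K}R_k$. The bound \eqref{eq:bounded}, whose constant does not involve $\rho_0$, shows that the second term is $o(\eta)$ in $L^1$.

The first term is nonnegative. We have $\E u(\nu^N)=0$, $\E v(\nu^N)\ge c$, and $\E O_i\ge c_0\,\E\chi(\sqrt2W_1)>0$. By the Efron--Stein inequality, $u(\nu^N)$ and $v(\nu^N)$ have variance at most $C/(N\eta^2)$, which tends to zero. The average of the $O_i$ has variance at most $1/N$. By Chebyshev's inequality, for large $N$ the first term exceeds $c\eta$ with probability at least $1/2$. Since $\G=0$ and $\eta\asymp r(N)$, the claim follows.
\end{proof}

\subsection{Approximation rates}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) First take $\rho_0=\delta_0$ and $\J(\nu)=\int x_1\d\nu$. Then
\[
\langle\G^\bullet_{N,\tau},\phi\rangle=\frac1N\sum_iO_i,\qquad\langle\G,\phi\rangle=\int_0^1g(t)\d t,\qquad g(t)=\E\chi(\sqrt{2t}\,W_1).
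\]
The function $g$ is nonincreasing, and $g'\le-c$ on $[1/2,1]$. For $\tau\le1/4$, the bias $\int_0^1(g(\kappa(t))-g(t))\d t$ is therefore at least $c\tau$.

As $\tau\to0$, $O_1$ converges boundedly to the time integral of $\chi(X_{1,t})$. This limit is not almost surely constant, because Wiener measure has full support. Hence $\Var O_1\ge c$ for $\tau\le\tau_0$. By \eqref{eq:elementary}, the mean error is at least $c(N^{-1/2}+\tau)$. This proves (a) in the first regime of \eqref{eq:rate}.

In the other two regimes, we also apply Proposition~\ref{prop:lower} to
\[
\rho_0=(1-p)\delta_0+\frac1\Theta\sum_{k\in\mathcal K}R_k^{-q}\Unif(B_k),
\]
where $p\le1/4$ normalizes the mass. Here $M_q(\rho_0)\le C$ uniformly in $N$, and the mean error is at least $c\,r(N)$. The larger of the two lower bounds proves (a).

(b) Let $q'=q+1$. Choose $m$ so large that
\[
q'<2+m\Big(1-\frac2d\Big),\qquad\beta':=\frac{q'-1+m/d}{q'+m}<\frac1d+\eps .
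\]
Let $\rho_0=(1-p)\delta_0+\sum_{k\ge1}R_k^{-q'}\Unif(B_k)$, where $p\le1/7$ normalizes the mass. This measure belongs to $\mathcal P_q$. For every large $N$, it satisfies the hypotheses of Proposition~\ref{prop:lower} with $q'$ in place of $q$. We obtain uniformly bounded objectives $\J_N$, and $\J_N$ has mean error at least $cN^{-\beta'}$ at sample size $N$.

Since $cR_k^{-m}\le\ell_k\le R_k$, the derivatives of $f_Q$ of order $0$ to $4$ are bounded by $CR_k^{3m+1}$. By \eqref{eq:coeff}, the first variations of the $\J_N$ satisfy, uniformly in $N$,
\[
\|\nabla^l\psi_\nu\|_{4m+1}\le C,\qquad\|\nabla^l(\psi_\nu-\psi_{\nu'})\|_{4m+1}\le CW_1(\nu,\nu'),\qquad0\le l\le4 .
\]
Consequently, for every $z\in\ell^1$, the objective $\J^z=\sum_{N'}z_{N'}\J_{N'}$ satisfies (A3$^\rmE$) and (A4), with $\mathfrak p$ a sufficiently high power of $1+|x|^2$.

Consider the map that sends $z$ to the random variable $N^{1/d+\eps}\langle\G-\G^\rmE_{N,0},\phi\rangle$ computed for $\J^z$. It is a bounded linear operator from $\ell^1$ to $L^1(\mathbb P)$. Its norm is at least $cN^{1/d+\eps-\beta'}$, which tends to infinity. The uniform boundedness principle gives a $z$ whose images are unbounded, and $\J^z$ is the required objective.
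\end{proof}

\section{Conclusion}
Under Assumption~\ref{ass}, the Eulerian and Lagrangian gradients have the same worst-case order $r(N)+\tau$. In the Monte Carlo regime, accuracy $\eps$ is reached with $\mathcal O(\eps^{-3})$ particle steps, whereas \eqref{eq:old} guarantees it with $\mathcal O(\eps^{-d-2})$ steps for $d\ge3$. These counts leave out the evaluation of the terminal datum and the solution of the adjoint PDE. Our estimates concern a fixed test field, and their constants may depend on $d$. The data in Theorem~\ref{thm:sharp}(a) may vary with $N$, while those in part (b) do not. For a single prescribed polynomial $\mathfrak p$, hypothesis (A3$^\rmE$) defines a smaller class than (H3). We have not determined whether its extra spatial regularity improves $r(N)$ when $q\le q_*$.

\appendix

\section{A-priori estimates}

Throughout the appendix (H1) holds, and $\E^x$ denotes expectation for the initial point $x$. Since $a$ is bounded, for $j\ge0$ and $0\le s\le t\le T$,
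\begin{equation}\label{eq:moments}
\E^xw(X^\tau_t)^j\le Cw(x)^j,\qquad\E^x|X^\tau_t-X^\tau_s|^j\le C(t-s)^{j/2}.
\end{equation}

\subsection{Continuum solutions}
We use the following classical fact \cite[Chapter IV, \S\S11--14]{LSU}. For a bounded H\"older drift, the equation $\partial_tu=\Delta u+a\cdot\nabla u$ has a fundamental solution $p_t(x,y)$. It is $C^{1,2}$ in $(t,x)$ for $t>0$, and
\[
|\nabla_x^lp_t(x,y)|\le Ct^{-(d+l)/2}e^{-c|x-y|^2/t},\qquad l=0,1,2,\quad0<t\le T .
\]
By It\^o's formula, $p$ is the transition density of $X$.

\begin{proposition}\label{prop:reg}
For $\psi\in\CC$, the function $\mu_t^\psi(x)=\E^x\psi(X_{T-t})$ is continuous on $[0,T]\times\R^d$ and solves \eqref{eq:adjoint} classically for $t<T$. It satisfies
\[
\|\nabla\mu^\psi_t\|_j+(T-t)^{1/2}\|\nabla^2\mu^\psi_t\|_j\le C[\psi]_j .
\]
For every initial point, the continuous-time pathwise adjoint with datum $\psi$ satisfies
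\begin{equation}\label{eq:condexp}
\E^x\big[Y_t\mid(X_s)_{s\le t}\big]=\nabla\mu_t^\psi(X_t).
\end{equation}
\end{proposition}

Identity \eqref{eq:condexp} is the correspondence of \cite[Theorem 1]{HLY}, in the regularity class needed here.

\begin{proof}
The properties of $p$ show that $\mu^\psi$ is a classical solution. Because the noise is additive, the flow is $C^1$ in the initial point. Its Jacobian solves $\dot F_s=\nabla a(X_s)F_s$ with $F_0=I$, so $|F_s|\le e^{LT}$. Differentiating under the expectation gives
\[
\nabla\mu^\psi_t(x)=\E^x\big[F_{T-t}^\top\nabla\psi(X_{T-t})\big].
\]
With \eqref{eq:moments}, this gives the gradient bound. It also gives \eqref{eq:condexp} by the Markov property, since $Y_t=(F_TF_t^{-1})^\top\nabla\psi(X_T)$. Finally,
\[
\nabla^2\mu_t^\psi(x)=\int\nabla_x^2p_{T-t}(x,y)\big(\psi(y)-\psi(x)\big)\d y,
\]
and $|\psi(y)-\psi(x)|\le[\psi]_j\,|y-x|\,w(x)^jw(y-x)^j$. The Gaussian estimate gives the Hessian bound.
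\end{proof}

\subsection{Particle systems}

\begin{lemma}\label{lem:ibp}
Let $\tau\ge0$, and let $s\in(0,T]$ satisfy $\kappa(s)=s$.
\begin{enumerate}[(a)]
\item For $f\in\CC$, we have $|\E^x\nabla f(X_s^\tau)|\le Cs^{-1/2}w(x)^j\|f\|_j$.
\item Let $b\in C_b^1(\R^d;\R^d)$, and let $v\in C^1(\R^d;\R^d)$ satisfy $\|v\|_j+\|\nabla v\|_j<\infty$. For $t\in[s,T]$,
\[
\big|\E^x\big[v(X^\tau_t)\cdot(b(X^\tau_t)-b(X^\tau_s))\big]\big|\le C(t-s)\,w(x)^j\,\|\nabla b\|_\infty\big(\|\nabla v\|_j+s^{-1/2}\|v\|_j\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) First let $\tau>0$ and $s=t_k$. With $x_0=x$, the density of $(X^\tau_{t_1},\dots,X^\tau_{t_k})$ is proportional to
\[
\exp\Big(-\frac1{4\tau}\sum_{l<k}|x_{l+1}-x_l-\tau a(x_l)|^2\Big).
\]
Fix a unit vector $e$, and integrate by parts in the direction that moves each $x_l$ by $(l/k)e$. This gives $\E^x[e\cdot\nabla f(X_s^\tau)]=\E^x[f(X^\tau_s)S]$, where
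\[
S=\frac1{\sqrt2\,s}\sum_{l<k}\big(e-t_l\nabla a(X^\tau_{t_l})e\big)\cdot(W_{t_{l+1}}-W_{t_l}).
\]
The summands are martingale increments, so $\E^xS^2\le(1+LT)^2/(2s)$. The Cauchy--Schwarz inequality and \eqref{eq:moments} prove the claim. For $\tau=0$, apply this argument on $[0,s]$ with step $s/k$, and let $k\to\infty$. The scheme converges to $X_s$ pathwise, and \eqref{eq:moments} gives uniform integrability.

(b) Put $h=t-s$. By \eqref{eq:moments}, replacing $v(X_t^\tau)$ by $v(X^\tau_s)$ changes the expectation by at most $Ch\,w(x)^j\|\nabla b\|_\infty\|\nabla v\|_j$. Next, replacing $b(X_t^\tau)$ by $b(X_s^\tau+\sqrt2(W_t-W_s))$ changes it by at most $Ch\,w(x)^j\|\nabla b\|_\infty\|v\|_j$. What remains is
\[
\sum_{i=1}^d\E^x\big[\big(v_i\,(e^{h\Delta}b_i-b_i)\big)(X_s^\tau)\big].
\]
We have $e^{h\Delta}b_i-b_i=\nabla\cdot\Phi_i$, where $\Phi_i=\int_0^he^{r\Delta}\nabla b_i\d r$ belongs to $C_b^1$ and satisfies $|\Phi_i|\le h\|\nabla b\|_\infty$. Write $v_i\nabla\cdot\Phi_i=\nabla\cdot(v_i\Phi_i)-\nabla v_i\cdot\Phi_i$. Part (a) bounds the expectation of the first term, and \eqref{eq:moments} bounds that of the second.
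\end{proof}

\subsection{Time discretization}

\begin{proposition}\label{prop:weak}
For $\tau>0$, $t_k\le T$ and $\psi\in\CC$,
\[
\big|\E^x\psi(X^\tau_{t_k})-\E^x\psi(X_{t_k})\big|\le C\tau\,w(x)^j[\psi]_j .
\]
In particular, $W_1(\rho^\tau_{t_k},\rho_{t_k})\le C\tau$.
\end{proposition}

\begin{proof}
Let $u_t=\mu^\psi_{T-t_k+t}$. Apply It\^o's formula to $u_t(X_t^\tau)$ on $[0,t']$, and let $t'\uparrow t_k$. This gives
\[
\E^x\psi(X^\tau_{t_k})-\E^x\psi(X_{t_k})=\int_0^{t_k}\E^x\big[\nabla u_t(X_t^\tau)\cdot\big(a(X^\tau_{\kappa(t)})-a(X^\tau_t)\big)\big]\d t .
\]
For $t<\tau$, the integrand is bounded by $Cw(x)^j[\psi]_j$. For $t\ge\tau$, apply Lemma~\ref{lem:ibp}(b) with $s=\kappa(t)\ge t/2$, $b=a$ and $v=\nabla u_t$. By Proposition~\ref{prop:reg}, the integrand is then bounded by
\[
C\tau\,w(x)^j[\psi]_j\big((t_k-t)^{-1/2}+t^{-1/2}\big).
\]
Integration proves the first claim. For the second, take $j=0$, integrate against $\rho_0$, and use Kantorovich duality, in which $C^1$ test functions suffice.
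\end{proof}

\end{document}
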